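# Outcome Strata Set the Minimax Rate for a Linear Proximal Bridge with Missing Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

When an outcome-inducing proxy is missing at random, imputation, weighting and augmentation can give consistent proximal estimators. We ask how accurate any estimator can be.

Let the bridge be linear in finitely many known features, and let missingness depend on the outcome through $J\ge2$ known strata. The observation probability and the imputation regression have Hölder exponents $\alpha\in[0,1]$ and $s\in(0,1]$ in $d$ continuous variables. The design and the stratum probabilities need not be smooth. Put $\gamma=\alpha+s$. Under boundedness, positivity and a blockwise relevance condition with ill-posedness constant $\tau$, we estimate the bridge coefficients with error of order
$$\min\Big\{1,\ \tau\big(n^{-1/2}+n^{-(J+1)\gamma/(Jd+2\gamma)}\big)\Big\}.$$

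We prove a matching lower bound, with no logarithmic gap, for the average treatment effect in a four-feature model satisfying the standard proximal conditions. When $\gamma<d/2$, the minimax exponent in this model therefore decreases with every additional outcome stratum. We also show that, when $\gamma<d/2$ and the bridge has a treatment–proxy interaction, averaging a known bridge can be polynomially harder than learning it.

## 1 Introduction

Proximal causal inference identifies a causal mean in two steps. It solves a conditional moment equation for an outcome bridge, and then averages that bridge (Miao et al., 2018; Cui et al., 2024). ProxMAR (Anonymous, 2027) corrects both steps for an outcome proxy $W$ that is missing at random (MAR). That paper points out that complete cases can give the wrong bridge when missingness depends on the outcome $Y$ as well as on the conditioning variables $L=(A,Z,X)$. It proves consistency. For its augmented two-stage estimator, the sufficient conditions require an ill-posedness constant times a product of nuisance errors to vanish. It does not determine the best possible error.

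The natural benchmark is the MAR mean. For total nuisance smoothness $\gamma<d/2$, Robins et al. (2009) prove the lower bound $n^{-2\gamma/(d+2\gamma)}$. Higher-order influence functions attain it when the design is smooth enough (Robins et al., 2008, 2017).

For a parameter that is constant across the covariate space, close *pairs* of observations can attain such a rate without design smoothness. The main example is a constant variance with regression smoothness at most one (Robins et al., 2008, Section 4; Shen et al., 2020; Aronow & Lopatto, 2026). In other problems a rough design slows estimation. Aronow & Lopatto (2026) show this for the variance at smoothness above one. Hou & Li (2026) show it for the conditional effects studied by Kennedy et al. (2024), and Park (2026) for the expected conditional covariance.

Bridge learning with missing proxies has a different family of rates, because pairs no longer suffice. Locally, the bridge equation is a polynomial identity of degree $J+1$ in the observed-data law, and its degree cannot be reduced. The rate is governed by clusters of $J+1$ records.

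We make three contributions.

1. We give an estimator that retains a record only when a nearby complete case is available in every outcome stratum (Theorem 1).
2. In a four-feature model, we prove that its rate is optimal jointly in the sample size and the ill-posedness constant (Theorem 2).
3. We show by example that population averaging can be strictly harder than bridge learning (Theorem 3).

Several ingredients come from earlier work. The estimator is related to hot-deck imputation (Andridge & Little, 2010) and counter-matching (Langholz & Borgan, 1995). Flat perturbations on a design with gaps are used by Shen et al. (2020). Aronow & Lopatto (2026) match moments by coupling a perturbation to a rough density. The new ingredients are the degree argument, which produces the exact dependence on $J$, and its realization in a proximal model with arbitrarily weak proxies.

## 2 Problem Formulation and Causal Identification

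### 2.1 Causal target and proximal bridge

Let $A\in\{0,1\}$ be the treatment, $Y\in[-1,1]$ the outcome, $X$ the covariates and $U$ the unobserved confounder. The treatment proxy is $Z$ and the outcome proxy is $W$. The vector $L=(A,Z,X)$ takes values in $\mathcal D\times[0,1]^d$, where $\mathcal D$ is finite and $d\ge1$. Its law is arbitrary. The causal mean is $\beta(a)=\mathbb E Y(a)$.

Fix $M\ge1$, $\kappa\in(0,1)$ and a known feature map $b(w,a,x)\in\mathbb R^k$ with $\|b\|\le M$.

**Assumption 1 (Proximal conditions with a linear bridge).**

(i) $Y=Y(A)$, $Y(a)\perp\!\!\!\perp A\mid U,X$, and $\Pr(A=a\mid U,X)>0$.

(ii) $W\perp\!\!\!\perp(A,Z)\mid U,X$ and $Y\perp\!\!\!\perp Z\mid A,U,X$.

(iii) For some $\theta$ with $\|\theta\|\le M$,
$$\mathbb E\{Y-\theta^\top b(W,A,X)\mid L\}=0.\tag{1}$$

(iv) Given $(A,X)$, a square-integrable function of $U$ whose conditional mean given $Z$ vanishes is zero.

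These conditions give $\beta(a)=\theta^\top\mathbb E\,b(W,a,X)$ (Miao et al., 2018; Anonymous, 2027, Equation 2).

Call the features *additive* if $b=(b_1(a,x),b_2(w,x))$. Since (1) implies $\mathbb EY=\theta^\top\mathbb Eb$, additive features give
$$\beta(a)=\mathbb EY+\theta_1^\top\mathbb E\{b_1(a,X)-b_1(A,X)\}.\tag{2}$$
No average over $W$ is then needed.

### 2.2 Observed data and the statistical model

Partition $[-1,1]$ into $J$ known nonempty intervals, and let $S$ index the interval containing $Y$. We observe $n$ independent copies of $(L,Y,\delta,\delta W)$, where $\delta$ indicates that $W$ is recorded.

**Assumption 2 (Stratified MAR and positivity).** Almost surely,
$$\Pr(\delta=1\mid W,L,Y)=e_S(L)\ge\kappa,\qquad p_j(L):=\Pr(S=j\mid L)\ge\kappa\quad(1\le j\le J).$$

If $Y$ has $J$ possible values, one in each stratum, the first equality is the ordinary MAR condition.

Write $V=(Y,b(W,A,X))$ and $m_j(l)=\mathbb E(V\mid L=l,S=j)$.

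**Assumption 3 (Nuisance smoothness).** For all $l,l'$ in a set of probability one that have the same discrete coordinates,
$$|e_j(l)-e_j(l')|\le M\|l-l'\|_\infty^{\alpha},\qquad \|m_j(l)-m_j(l')\|\le M\|l-l'\|_\infty^{s}.$$
Here $\alpha\in[0,1]$ and $s\in(0,1]$. The case $\alpha=0$ imposes no smoothness on $e_j$.

Fix a partition $\mathcal B$ of the range of $L$ into *blocks*. Each block is a point of $\mathcal D$ times a dyadic cube of a common side length.

**Assumption 4 (Relevance).** For each unit vector $v\in\mathbb R^k$, there is a block $B$ with $\Pr(L\in B)\ge\kappa$ on which $v^\top\mathbb E(b\mid L)$ almost surely has constant sign and absolute value at least $1/\tau$.

This holds for suitable $\mathcal B,\kappa,\tau$ if $\mathbb E(b\mid L)$ has a known modulus of continuity and its second-moment matrix is bounded below. It also implies
$$\|t-\theta\|\le\tau\kappa^{-1/2}\,\|\mathbb E(Y-t^\top b\mid L)\|_{L_2}.$$
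Thus $\tau$ plays the role of the inverse-stability constant in Assumption D.6 of ProxMAR.

Let $\mathcal P(\tau)$ be the class of laws satisfying Assumptions 1–4. Constants below may depend on all fixed quantities above, but not on $n$ or $\tau$. Put
$$\gamma=\alpha+s,\qquad \Delta_n=\max\big\{n^{-1/2},\ n^{-(J+1)\gamma/(Jd+2\gamma)}\big\}.$$

## 3 A Matched Estimator under Incomplete Outcome Proxies

At a fixed value $l$, define
$$c_j=\Pr(S=j,\delta=1\mid l),\qquad x_j=\mathbb E[\delta\mathbf 1\{S=j\}(Y-\theta^\top b)\mid l].$$
Under MAR, equation (1) reads $\sum_jp_jx_j/c_j=0$. Equivalently,
$$\sum_{j=1}^Jp_jx_j\prod_{i\ne j}c_i=0.\tag{3}$$
Each factor is the expectation of a function of one record. Hence $J+1$ records at the same $l$ give an unbiased estimating equation with no fitted nuisance. The estimator below uses records in the same small cell instead.

### 3.1 Matching

Let $r$ be the largest power of $1/2$ satisfying
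$$r\le\min\{n^{-1/d},\ n^{-(J+1)/(Jd+2\gamma)}\},\tag{4}$$
and put $K=r^{-d}\ge n$. A *cell* is a point of $\mathcal D$ times a dyadic cube of side $r$. For large $n$, the cells refine the blocks.

Take $J+1$ disjoint folds, numbered $0,\dots,J$, each of size $n_1=\lfloor n/(J+1)\rfloor$. In each cell $C$:

1. List the records of fold $0$ in index order. Call them *anchors*.
2. For $j=1,\dots,J$, list in index order the records of fold $j$ with $S=j$ and $\delta=1$. Call them *$j$-donors*.
3. Let $N_C$ be the length of the shortest of these $J+1$ lists.
4. For each $i\le N_C$, read the stratum $j$ of the $i$th anchor and retain the $i$th $j$-donor.

An anchor is used only if it has a donor for every stratum, including those it does not belong to. Its use therefore does not depend on its own outcome.

Let $\mathcal F$ be the $\sigma$-field recording which indices belong to which lists.

**Proposition 1 (Observed-data recovery).** *Under Assumptions 2 and 3, the retained records are independent given $\mathcal F$. For a record retained in cell $C$, the conditional mean of $V$ is within $M^2r^\gamma/\kappa$ of $\mathbb E(V\mid L\in C)$.*

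### 3.2 Bridge and causal-mean estimation

Let $N_B=\sum_{C\subset B}N_C$. Let $\bar V_B=(\bar Y_B,\bar b_B)$ be the average of $V$ over the records retained in block $B$. Define
$$\varphi(x)=\frac{x^{J+1}}{(1+x)^J},\qquad N_*=\frac{K\varphi(n_1\kappa^3/K)}{6\cdot4^{J+1}}\asymp n^{J+1}r^{Jd}.$$
The estimator is
$$\widehat\theta\in\arg\min_{\|t\|\le M}\ \max_{B:\,N_B\ge N_*}|\bar Y_B-t^\top\bar b_B|.\tag{5}$$
We take the minimizer of smallest norm, and set $\widehat\theta=0$ if no block qualifies. The estimator does not use $\tau$.

For additive features, $\widehat\beta(a)$ substitutes $\widehat\theta$ and full-sample averages into (2).

## 4 Statistical Properties

**Upper bound.**

**Theorem 1.** *Let $J\ge2$, $\alpha\in[0,1]$ and $s\in(0,1]$. There are constants $C,n_0$ such that, for all $n\ge n_0$ and $\tau\ge1$,*
$$\sup_{P\in\mathcal P(\tau)}\big(\mathbb E\|\widehat\theta-\theta\|^2\big)^{1/2}\le C\min\{1,\tau\Delta_n\}.$$
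*If the features are additive, the same bound holds for $\widehat\beta(a)-\beta(a)$, $a=0,1$.*

The proof, in Appendix A, balances a bias of order $r^\gamma$ against the sampling error of $n^{J+1}r^{Jd}$ retained records.

**Matching lower bound.**

**Theorem 2.** *Fix $J\ge2$ strata, $d\ge1$, $\alpha\in[0,1]$ and $s\in(0,1]$. Take*
$$Z\in\{0,1\}^2,\quad W\in\{-1,1\}^2,\quad X\in[0,1]^d,\quad b=(1,a,w_1,w_2),$$
*with the eight blocks given by $(A,Z)$. There are $\kappa_0,\tau_0,c>0$ such that, for $\kappa\le\kappa_0$, $M\ge3$, $\tau\ge\tau_0$ and $n\ge1$,*
$$\inf_{\widehat T}\sup_{P\in\mathcal P(\tau)}\Big(\mathbb E\big[\widehat T-\{\beta(1)-\beta(0)\}\big]^2\Big)^{1/2}\ge c\min\{1,\tau\Delta_n\}.$$
*This remains true if the law of $L$ is revealed to the estimator.*

The proof is in Appendix B. In this model the treatment effect is a coordinate of $\theta$. The minimax rate for both the bridge coefficients and the effect is therefore $\min\{1,\tau\Delta_n\}$. In particular, uniform consistency along a sequence $\tau_n\ge\tau_0$ is possible if and only if $\tau_n\Delta_n\to0$.

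The lower bound also applies to every larger model, including those with neural or nonparametric bridges.

The loss comes from unknown, outcome-dependent missingness. If $e$ is known, or if $J=1$, an error of order $\tau n^{-1/2}$ is attainable (Remark A.1).

**Population averaging.**

**Theorem 3.** *Fix $J,d,\alpha,s$ as in Theorem 2, with $\gamma<d/2$. Take $Z\in\{0,1\}$, $W\in\{-1,1\}$, $X\in[0,1]^d$ and $b=(1,a,aw)$, with the four blocks given by $(A,Z)$. Let $M\ge3$, let $\kappa$ be small enough, and let $\tau$ be a large enough constant. For each $\eta>0$, there is $c_\eta>0$ such that the minimax root mean squared error for $\beta(1)-\beta(0)$ over $\mathcal P(\tau)$ is at least*
$$c_\eta\,n^{-\gamma/d-\eta}.$$
*This remains true if $\theta$ is known and $\mathbb E(W\mid L,S)$ is also required to be $s$-Hölder.*

By Theorem 1, $\theta$ can be learned in this same model at the polynomially faster rate $\Delta_n$. So additivity cannot simply be dropped from the second assertion of Theorem 1.

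A slowdown of a population average under rough design is in line with the earlier work cited in Section 1. Theorem 3 uses it to separate the two stages of proximal estimation. Its proof is in Appendix C.

## 5 Comparison of Rates

For $\gamma<d/2$ and $J\ge2$,
$$\frac{\alpha}{2\alpha+d}+\frac{s}{2s+d}\ <\ \frac\gamma d\ <\ \frac{(J+1)\gamma}{Jd+2\gamma}\ <\ \frac{2\gamma}{d+2\gamma}.$$
The leftmost exponent comes from inserting the usual minimax regression rates into a product remainder. The rightmost is the higher-order influence function benchmark. The exponent of Theorems 1 and 2 decreases strictly to $\gamma/d$ as $J$ grows.

For Lipschitz nuisances, $d=8$ and fixed $\tau$, the rates are as follows.

| Problem or bound | Error |
|---|---|
| Bridge, when missingness does not depend on $Y$ | $n^{-1/2}$ |
| MAR mean with smooth design | $n^{-1/3}$ |
| **Minimax rate in Theorem 2, $J=2$** | $n^{-3/10}$ |
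| **Minimax rate in Theorem 2, $J=3$** | $n^{-2/7}$ |
| Lower bound for averaging in Theorem 3 | $n^{-1/4-\eta}$ |
| Product of minimax regression errors | $n^{-1/5}$ |

## 6 Discussion

A conditional moment equation remains valid under any positive weighting by $L$. The matched estimator uses this freedom to replace inverse probabilities with the polynomial (3). A population average does not allow such reweighting, which is why the two stages can have different exponents.

The results have three main limits.

- Sharpness is proved only for $\alpha,s\le1$. The lower bound extends to higher smoothness (Remark B.1), but we have no matching estimator there.
- The least favorable laws have rough stratum probabilities and a covariate density that is bounded above but has gaps. We do not determine the rate when the stratum probabilities are smooth or the density is bounded below.
- The upper bound concerns a fixed feature map and uses known $\gamma,\kappa,M$. It is a rate result, and we make no claim about finite-sample performance.

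## A Proof of the Upper Bound

### A.1 Proof of Proposition 1

The $\sigma$-field $\mathcal F$ is generated by a separate function of each record, so the records remain independent given $\mathcal F$. An anchor in $C$ then has law $P(\cdot\mid L\in C)$. A $j$-donor in $C$ has law $P(\cdot\mid L\in C,S=j,\delta=1)$.

Different retained records are functions of disjoint $(J+1)$-tuples, so they are conditionally independent. Each one retained in $C$ has mean
$$\sum_j\Pr(S=j\mid L\in C)\,\mathbb E(V\mid L\in C,S=j,\delta=1).$$

Write $\mathbb E_{Cj}$ for expectation given $L\in C$ and $S=j$. By Assumption 2,
$$\mathbb E_{Cj}(V\mid\delta=1)-\mathbb E_{Cj}V=\frac{\mathbb E_{Cj}\big[(e_j-\mathbb E_{Cj}e_j)(m_j-\mathbb E_{Cj}m_j)\big]}{\mathbb E_{Cj}e_j}.$$
By Assumption 3, its norm is at most $Mr^\alpha\cdot Mr^s/\kappa$. Averaging over $j$ completes the proof. ∎

### A.2 The number of retained records

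**Lemma A.1.** *If $\Pr(L\in B)\ge\kappa$, then $\Pr(N_B<N_*)\le2(J+1)/N_*$.*

*Proof.* Put $x_C=n_1\kappa^2\Pr(L\in C)$. The $J+1$ list lengths in $C$ are independent binomial variables, each with mean at least $x_C$.

By the Paley–Zygmund inequality, a binomial variable with mean $\mu$ exceeds $\mu/2$ with probability at least $\mu/\{4(1+\mu)\}$. On that event it is at least $\max(1,\mu/2)\ge(1+\mu)/3$. Consequently,
$$\mathbb EN_C\ge\frac{1+x_C}{3}\Big\{\frac{x_C}{4(1+x_C)}\Big\}^{J+1}=\frac{\varphi(x_C)}{3\cdot4^{J+1}}.$$

The function $\varphi$ is increasing and vanishes at zero. It is convex, since $\varphi''(x)=J(J+1)x^{J-1}(1+x)^{-J-2}$. The block has at most $K$ cells, and $\sum_{C\subset B}x_C\ge n_1\kappa^3$. Padding with zeros and applying Jensen's inequality gives $\mathbb EN_B\ge2N_*$.

Let $N_B^{(-i)}$ be the count after deleting record $i$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives
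$$\operatorname{Var}N_B\le\sum_i\mathbb E(N_B-N_B^{(-i)})^2.$$
Each difference is zero or one. It is one only if record $i$ lies in a shortest list of a cell in $B$, and there are at most $(J+1)N_B$ such records. Hence $\operatorname{Var}N_B\le(J+1)\mathbb EN_B$. Chebyshev's inequality finishes the proof. ∎

### A.3 Proof of Theorem 1

For each block with $N_B\ge N_*$, define
$$\widetilde V_B=(\widetilde Y_B,\widetilde b_B)=\sum_{C\subset B}\frac{N_C}{N_B}\,\mathbb E(V\mid L\in C).$$
Equation (1) gives $\widetilde Y_B=\theta^\top\widetilde b_B$ exactly, whatever the counts are.

Let $\epsilon$ be the maximum of $\|\bar V_B-\widetilde V_B\|$ over these blocks, with $\epsilon=0$ if there are none. Conditioning on $\mathcal F$ and using Proposition 1,
$$\mathbb E\epsilon^2\le|\mathcal B|\big\{M^4r^{2\gamma}/\kappa^2+(1+M^2)/N_*\big\}.$$

The objective in (5) is at most $(1+M)\epsilon$ at $\theta$, and hence also at $\widehat\theta$. So every qualifying block satisfies
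$$|(\widehat\theta-\theta)^\top\widetilde b_B|=|\widetilde Y_B-\widehat\theta^\top\widetilde b_B|\le2(1+M)\epsilon.$$

Suppose that every block of probability at least $\kappa$ qualifies. Apply Assumption 4 in the direction of $\widehat\theta-\theta$. Since $\widetilde b_B$ is an average of $\mathbb E(b\mid L)$ over $B$ with nonnegative weights, we obtain
$$\|\widehat\theta-\theta\|\le2(1+M)\tau\epsilon.$$

We always have $\|\widehat\theta-\theta\|\le2M$. Lemma A.1 therefore yields
$$\mathbb E\|\widehat\theta-\theta\|^2\le C\min\{1,\ \tau^2(r^{2\gamma}+N_*^{-1})\}.$$

If $\gamma<d/2$, then (4) gives $r^{2\gamma}\asymp N_*^{-1}\asymp\Delta_n^2$. If $\gamma\ge d/2$, then $r\asymp n^{-1/d}$, $N_*\asymp n$ and $r^{2\gamma}\le1/n$. This proves the first assertion.

The sample averages in (2) are averages of bounded variables. They add an error of order $n^{-1/2}\le\min\{1,\tau\Delta_n\}$, which proves the second assertion. ∎

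**Remark A.1.** If $e$ is known, average $\delta V/e_S(L)$ over all records in each block. If $J=1$, average $V$ over all complete cases in each block. In both cases the mean is exactly a weighted average of $\mathbb E(V\mid L)$ over the block. In blocks of probability at least $\kappa$, the counts are binomial with means of order $n$. The same proof then gives an error of at most $C\tau n^{-1/2}$.

## B Proof of the Lower Bound

We first construct two local priors that agree on every group of at most $J$ records. We then embed them in proximal models with different treatment effects.

### B.1 Moment matching up to degree $J$

Consider triples $\omega=(p,f,g)$. Here $p$ is a positive probability vector of length $J$, and $f,g\in\mathbb R^J$ with $\sum_jg_j=0$. For small $\rho$ and $t$, put
$$e_j=\frac12+\frac{\rho f_j}{p_j},\qquad \zeta_{\rho,t}(\omega)=e_J\Big\{t+2\sum_j\frac{f_jg_j}{p_je_j}\Big\}.\tag{6}$$
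Since $1/e_j=2-2\rho f_j/(p_je_j)$ and $\sum_jg_j=0$,
$$\sum_j\frac{g_j+\rho\zeta_{\rho,t}\mathbf 1\{j=J\}}{e_j}=\rho t.\tag{7}$$

**Lemma B.1.** *Let $J\ge2$, let $\bar p$ be a positive probability vector, and let $c_0>0$. There are $t_0\in(0,1]$ and a finite set $\Omega$ of triples, with $\|p-\bar p\|_\infty\le c_0$ and $\|f\|_\infty,\|g\|_\infty\le1$, that have the following property.*

*For all $\rho,t\in(0,t_0]$, we have $e_j\in[1/4,3/4]$ on $\Omega$. Moreover, there are probability measures $\pi_0,\pi_1$ on $\Omega$ such that*
$$(p,f,g,\zeta_{\rho,0})\text{ under }\pi_0\qquad\text{and}\qquad(p,f,g,\zeta_{\rho,t})\text{ under }\pi_1$$
*have the same $(p,f)$-marginal, the same $(p,g)$-marginal, and the same moments of total degree at most $J$.*

*Proof.* Use the free coordinates $p_1,\dots,p_{J-1}$, $f_1,\dots,f_J$, $g_1,\dots,g_{J-1}$ and $\zeta$.

*Step 1: there is no identity of degree at most $J$.* We have $\zeta_{0,0}=\Lambda/\Pi$, where
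$$\Pi=\prod_{j=1}^Jp_j,\qquad\Lambda=2\sum_jf_jg_j\prod_{i\ne j}p_i.$$
Because $J\ge2$, the $p_j$ are pairwise nonproportional polynomials of degree one, and each $g_j$ is a nonzero polynomial. Modulo $p_j$, the polynomial $\Lambda$ equals $2f_jg_j\prod_{i\ne j}p_i\ne0$. So $\Pi$ and $\Lambda$ are coprime.

Suppose that a polynomial $\Psi(\omega,\zeta)$ vanishes at $\zeta=\Lambda/\Pi$ for all $\omega$ in an open set. Then $\Pi\zeta-\Lambda$ divides $\Psi$ over the field of rational functions of $\omega$. By coprimality and Gauss's lemma, it divides $\Psi$ in the polynomial ring. Its degree is $J+1$, so $\deg\Psi\le J$ forces $\Psi=0$.

*Step 2: choice of $\Omega$.* Call a monomial of degree at most $J$ *mixed* if it is divisible by $\zeta$ or by some product $f_ig_j$. By Step 1, the mixed monomials evaluated at $\zeta_{0,0}$ are linearly independent on any small product neighborhood of $(\bar p,0,0)$. They are therefore linearly independent on some finite subset of it. Enlarge that subset to a product $\Omega=\Omega_p\times\Omega_f\times\Omega_g$ with $0\in\Omega_f$ and $0\in\Omega_g$.

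Let $\mathcal A$ be the space of functions on $\Omega$ of the form $F(p,f)+G(p,g)$. Each $H\in\mathcal A$ satisfies
$$H(p,f,g)=H(p,f,0)+H(p,0,g)-H(p,0,0).$$
Every mixed monomial evaluated at $\zeta_{0,0}$ vanishes when $f=0$ and when $g=0$. Hence no nontrivial combination of them lies in $\mathcal A$.

*Step 3: perturbation.* Form a matrix $\mathsf A_{\rho,t}$ with columns indexed by $\Omega$. Its rows are a basis of $\mathcal A$, followed by the mixed monomials evaluated at $\zeta_{\rho,t}$. It is continuous in $(\rho,t)$ near the origin. By Step 2, it has full row rank at the origin, and hence nearby.

Let $\pi_0$ be uniform on $\Omega$, and set
$$\pi_1=\pi_0+\mathsf A_{\rho,t}^\top(\mathsf A_{\rho,t}\mathsf A_{\rho,t}^\top)^{-1}(\mathsf A_{\rho,0}-\mathsf A_{\rho,t})\pi_0.$$
Then $\mathsf A_{\rho,t}\pi_1=\mathsf A_{\rho,0}\pi_0$. As $(\rho,t)\to0$, we have $\pi_1\to\pi_0$ and $e_j\to1/2$. Thus $\pi_1>0$ and $e_j\in[1/4,3/4]$ when $t_0$ is small enough. The total mass of $\pi_1$ is one because $1\in\mathcal A$.

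The rows from $\mathcal A$ match both marginals, and with them all monomials that are not mixed. The remaining rows match the mixed monomials. ∎

### B.2 Comparing the mixtures

**Lemma B.2.** *Suppose that each of $n$ records carries a label with a fixed law, which assigns it to one of $G\ge n$ equally likely groups. Under hypothesis $i\in\{0,1\}$, each group independently draws $(p,f,g,\zeta)$ from the $i$th law of a pair given by Lemma B.1. These pairs use a common $\rho$ and a fixed finite collection of sets $\Omega$.*

*Given the labels and these draws, suppose that the records are independent and take a bounded number of values. Suppose that their probabilities are bounded away from zero and have the form*
$$\ell_0(p)+\rho\,\ell_1(f)+\sigma\,\ell_2(g)+\rho\sigma\,\ell_3(\zeta),\qquad0<\sigma\le1.\tag{8}$$
*Here the $\ell$'s are linear forms with bounded coefficients that depend only on the label and the value. Then the two mixture laws of the sample satisfy*
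$$\mathrm{KL}\le C(\rho\sigma)^2n^{J+1}G^{-J}.$$

*Proof.* Condition on the labels, so that the groups are independent. Consider a group of $N$ records, with mixture probability functions $Q_0$ and $Q_1$. Its likelihood is a product of $N$ factors of the form (8), so it has degree at most $N$. Therefore $Q_0=Q_1$ if $N\le J$.

For general $N$, expand the product. Terms using only $\ell_0,\ell_1$ have the same expectation under both hypotheses, because the $(p,f)$-marginals agree. The same holds for terms using only $\ell_0,\ell_2$. Every other term contains the factor $\rho\sigma$.

Thus $|Q_1-Q_0|\le C^N\rho\sigma$ pointwise, while $Q_0\ge C^{-N}$. Bounding KL by $\chi^2$ and enlarging $C$, the group contributes at most $C^N(\rho\sigma)^2\mathbf 1\{N>J\}$.

Finally, $N$ is binomial with parameters $n$ and $1/G$, so
$$\mathbb E\big[C^N\mathbf 1\{N>J\}\big]\le\mathbb E\Big[\tbinom N{J+1}C^N\Big]=\tbinom n{J+1}\Big(\frac CG\Big)^{J+1}\Big(1+\frac{C-1}G\Big)^{n-J-1}\le\exp(C)\Big(\frac{Cn}G\Big)^{J+1}.$$
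Summing over the $G$ groups proves the claim. ∎

We use this lemma with a standard testing bound (Tsybakov, 2009, Theorem 2.2): any test between two laws with divergence KL has maximal error probability at least $\exp(-\mathrm{KL})/4$. Suppose that the target is constant under each of two priors, and that its two values differ by $\vartheta$. Thresholding an estimator at the midpoint gives a test, so the minimax mean squared error is at least
$$\vartheta^2\exp(-\mathrm{KL})/16.\tag{9}$$

### B.3 Embedding in a proximal model

Choose a point $y_j$ in each stratum. Choose positive probability vectors $q^0,q^1$ for which the numbers $\mu_u=\sum_jq^u_jy_j/2$ differ. For $z\in\{0,1\}$, put
$$\bar p^{\,z}=\tfrac34q^z+\tfrac14q^{1-z},\qquad\nu_z=\tfrac34\mu_z+\tfrac14\mu_{1-z}.$$
Define laws for $(Y,W_1)$ and for $W_2$ by
$$R_{p,\xi}(y_j,w_1)=p_j\,\frac{1+w_1(y_j/2+\xi_j)}2,\qquad T_t(w_2)=\frac{1+tw_2/4}2.$$

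**Lemma B.3.** *For every small enough constant $c_0>0$, the following holds for all $\lambda\in(0,1]$. Let $p(l)$ be a measurable probability vector and $\xi(l)\in\mathbb R^J$ a measurable vector such that:*

*(a) $p$ does not depend on $z_2$, $\|p-\bar p^{\,z_1}\|_\infty\le c_0$, and $\|\xi\|_\infty\le c_0$;*

*(b) changing $z_2$ changes $\xi$ by at most $c_0\lambda$ in the supremum norm;*

*(c) $\sum_jp_j\xi_j=Dz_2$ for a constant $D$.*

*Let $A,Z_1,Z_2$ be independent fair coins, independent of $X$. Given $L=l$, let $(Y,W)$ have law*
$$F_l=R_{p(l),\xi(l)}\otimes T_{a+\lambda z_2}.$$
*This law extends to one satisfying Assumption 1 with $M=3$ and treatment effect $2D/\lambda$. It satisfies Assumption 4 with $\tau=1/(c_0\lambda)$ and any $\kappa\le1/8$.*

*Proof.* *Bridge.* Put $\vartheta=2D/\lambda$ and $h(w,a)=2w_1+\vartheta(a-4w_2)$. Then
$$\mathbb E(h\mid L)=\mathbb E(Y\mid L)+2DZ_2-\vartheta\lambda Z_2=\mathbb E(Y\mid L).$$
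Conditions (a)–(c) give $|\vartheta|\le2c_0$, so the coefficient norm is at most $3$ for $c_0\le1/4$. Once the other parts of Assumption 1 are verified, the effect equals $\vartheta$.

*Latent variable.* For $u\in\{0,1\}^2$, let $\Gamma_u$ be the law under which $W_1,W_2$ are independent with means $\mu_{u_1}$ and $\frac34(2u_2-1)$. These four laws are linearly independent. Let $\mathsf H$ send a signed measure on $(Y,W)$ to its $W$-marginal.

Fix $(a,x)$ and write $F_z=F_{a,z,x}$. Let $\Phi$ have the four columns
$$F_{z_1,0}\quad\text{and}\quad(F_{z_1,1}-F_{z_1,0})/\lambda,\qquad z_1=0,1.$$
By (a) and (b), $\Phi$ is within $O(c_0)$, uniformly in $\lambda$, of the matrix $\bar\Phi$ with columns
$$R_{\bar p^{z_1},0}\otimes T_a\quad\text{and}\quad R_{\bar p^{z_1},0}\otimes(w_2/8).$$
The $4\times4$ matrix $\mathsf H\bar\Phi$ is invertible because $\nu_0\ne\nu_1$. For small $c_0$, we may therefore define
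$$G_u^{a,x}=\Phi(\mathsf H\Phi)^{-1}\Gamma_u.$$

If $\Phi$ is replaced by $\bar\Phi$, this expression becomes the product of $R_{q^{u_1},0}$ and the $W_2$-marginal of $\Gamma_u$. Indeed, that product lies in the column span of $\bar\Phi$ and has $W$-marginal $\Gamma_u$. It is strictly positive. So, for small $c_0$, each $G_u^{a,x}$ is a strictly positive probability law with $W$-marginal $\Gamma_u$.

The four $G_u^{a,x}$ and the four $F_z$ are bases of the same space. Hence
$$F_z=\sum_u\psi_{a,x}(u\mid z)\,G_u^{a,x}$$
for an invertible matrix $\psi_{a,x}$.

Applying $\mathsf H$ shows that these coefficients express the $W$-marginal of $F_z$ in terms of the $\Gamma_u$. That marginal is a product law. Its first mean is $\nu_{z_1}+O(c_0)$, which lies strictly between $\mu_0$ and $\mu_1$. Its second mean lies in $[0,1/2]$. The coefficients are therefore positive and sum to one.

Given $L$, draw $U$ from $\psi_{A,X}(\cdot\mid Z)$, and then draw $W$ from $\Gamma_U$. For $a=0,1$, independently draw $Y(a)$ from $G_U^{a,X}(\cdot\mid W)$. Set $Y=Y(A)$. This reproduces $F_l$, and
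$$(W,Y(0),Y(1))\perp\!\!\!\perp(A,Z)\mid U,X.$$
All independence conditions in Assumption 1 follow. Treatment positivity holds because $\psi>0$. Completeness holds because $\psi_{a,x}$ is invertible.

*Relevance.* For a unit vector $v=(v_0,v_1,v_2,v_3)$, put $v'=(v_0,v_1+v_3/4,v_2)$. Then
$$v^\top\mathbb E(b\mid l)=v'^\top\big(1,a,\mathbb E(W_1\mid l)\big)+v_3\lambda z_2/4.$$
The vectors $(1,a,\nu_{z_1})$ span $\mathbb R^3$, and $\mathbb E(W_1\mid l)=\nu_{z_1}+O(c_0)$. So there is a constant $c_1>0$, independent of small $c_0$, such that on some block with $z_2=0$ this expression has constant sign and size at least $c_1\|v'\|$.

If $\|v'\|\ge\lambda/20$, that size is at least $c_1\lambda/20$. Otherwise, $1\le\|v'\|+\frac54|v_3|$ gives $|v_3|\ge0.76$. On any block with $z_2=1$, the expression then has the sign of $v_3$ and size at least
$$(0.19-\sqrt3/20)\lambda\ge\lambda/10.$$
It suffices to take $c_0\le\min(c_1/20,1/10)$. ∎

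### B.4 Proof of Theorem 2

Fix $c_0$ as in Lemma B.3, with $c_0\le\frac12\min_{z,j}\bar p^{\,z}_j$. Put
$$\kappa_0=\min\{\tfrac18,\ \tfrac12\min_{z,j}\bar p^{\,z}_j\},\qquad\tau_0=1/c_0,\qquad\lambda=\tau_0/\tau.$$
Apply Lemma B.1 to $\bar p^{\,0}$ and to $\bar p^{\,1}$, and let $t_0$ be the smaller of the two thresholds.

*Design.* Take $r$ from (4), and divide $[0,1]^d$ into $K=r^{-d}$ cubes. The *core* of a cube is the concentric cube of side $r/2$. Let $X$ be uniform on the union of the cores, and let $A,Z_1,Z_2$ be independent fair coins, independent of $X$. This law of $L$ is used for all alternatives.

A group is a value of $(A,Z_1)$ together with a core. There are $4K\ge n$ equally likely groups.

*Priors.* For a small constant $c_2\le t_0$, set
$$\rho=c_2r^\alpha,\qquad\sigma=c_2\min\{r^s,\lambda r^{-\alpha}\}.$$
Then $\rho\sigma=c_2^2\min\{r^\gamma,\lambda\}$.

For each $z_1$, take the pair $(\pi_0,\pi_1)$ from Lemma B.1 at $(\rho,t_0)$. Under hypothesis $i\in\{0,1\}$, each group independently draws $\omega$ from its $\pi_i$ and sets $\zeta=\zeta_{\rho,it_0}(\omega)$. Within that group, use stratum probabilities $p$ and
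$$e_j(l)=\frac12+\frac{z_2\rho f_j}{p_j},\qquad\xi_j(l)=\sigma\,\frac{g_j+z_2\rho\zeta\mathbf 1\{j=J\}}{p_je_j(l)}.\tag{10}$$

*Membership in $\mathcal P(\tau)$.* We have $\|\xi\|_\infty\le C\sigma$. Changing $z_2$ changes $\xi$ by at most $C\rho\sigma\le Cc_2^2\lambda$. By (7), condition (c) of Lemma B.3 holds with $D=i\rho\sigma t_0$. For small $c_2$, that lemma gives Assumptions 1 and 4.

Assumption 2 holds because $e_j\ge1/4$ and $p_j\ge\kappa_0$.

For Assumption 3, note that
$$m_j(l)=\big(y_j,\ 1,\ a,\ y_j/2+\xi_j(l),\ (a+\lambda z_2)/4\big).$$
For fixed $(a,z)$, both $e_j$ and $m_j$ are constant on each core. Between cores, they differ by at most $Cc_2r^\alpha$ and $Cc_2r^s$, respectively. Distinct cores are at least $r/2$ apart, so Assumption 3 holds for small $c_2$.

*Indistinguishability.* Given $L=l$, the probability of an incomplete record in stratum $j$ is $p_j/2-z_2\rho f_j$. The probability of a complete record $(y_j,w_1,w_2)$ is
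$$\frac{T_{a+\lambda z_2}(w_2)}2\Big[\Big(\frac{p_j}2+z_2\rho f_j\Big)\Big(1+\frac{w_1y_j}2\Big)+w_1\sigma\big(g_j+z_2\rho\zeta\mathbf 1\{j=J\}\big)\Big].$$
These probabilities are bounded away from zero and have the form (8), with label $L$. Lemma B.2 and (4) give
$$\mathrm{KL}\le Cn^{J+1}r^{Jd+2\gamma}\le C.$$

The treatment effect is zero under every law of the first prior. It is $2t_0\rho\sigma/\lambda$ under every law of the second. By (9), the minimax root mean squared error is at least
$$c\min\{1,\tau r^\gamma\}.$$

*The parametric term.* Keep the same law of $L$. Take $p=\bar p^{\,z_1}$, $e_j=1/2$ and $\xi_j=Dz_2$. Compare $D=0$ with $D=c_0\min\{\lambda,n^{-1/2}\}$.

Assumptions 2 and 3 are immediate, so Lemma B.3 places both laws in $\mathcal P(\tau)$. Their sample divergence is at most $CnD^2\le C$. Thus (9) gives the lower bound $c\min\{1,\tau n^{-1/2}\}$.

Since $\max\{r^\gamma,n^{-1/2}\}\asymp\Delta_n$, the two bounds prove the theorem. ∎

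**Remark B.1.** The construction also works when $\alpha$ or $s$ exceeds one. The functions $e_j-1/2$ and $\xi_j$ are constant on cores, with sizes at most $Cc_2r^\alpha$ and $Cc_2r^s$. Extend them across the gaps using a rescaled smooth cutoff. For small $c_2$, the extensions lie in fixed Hölder balls of orders $\alpha$ and $s$, and the observed laws are unchanged.

## C Proof of Theorem 3

We apply Lemmas B.1 and B.2 with a large integer $I$ in place of $J$. Small covariate regions now play the role of the outcome strata.

*Design and priors.* Choose $r$ by (4) with $I$ in place of $J$. Inside each core, place $I$ boxes of positive volume at mutual distance at least $r/(4I)$. Put $\rho=c_2r^\alpha$ and $\sigma=c_2r^s$, where $c_2$ may depend on $I$.

Apply Lemma B.1 to the uniform probability vector of length $I$. Under hypothesis $i$, each core independently draws $\omega\sim\pi_i$ and sets $\zeta=\zeta_{\rho,it_0}(\omega)$.

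To generate $X$, choose a core uniformly, choose its $j$th box with probability $p_j$, and draw a uniform point in that box. Let $A,Z$ be independent fair coins, independent of $X$. Associate with box $j$ the numbers $e_j,\xi_j$ from (10), with $z_2=1$ and $I$ in place of $J$.

*Causal model.* Use $q^u,\mu_u,\nu_z$ from Appendix B.3. Given $L$, draw $U\in\{0,1\}$ so that, when $X$ is in box $j$,
$$\mathbb E(\mu_U\mid L)=\nu_Z+(1-A)\xi_j.$$
For small $c_2$, this defines probabilities strictly between zero and one. They differ between the two values of $Z$.

Given $U$, draw $(Y(1),W)$ from $R_{q^U,0}$, independently of $L$. Independently draw $Y(0)$ from $q^0$ on $\{y_1,\dots,y_J\}$, and set $Y=Y(A)$. Observe $W$ with probability $1/2$ if $A=1$, and with probability $e_j$ if $A=0$.

Assumption 1 holds with the fixed bridge
$$h(w,a)=2\mu_0(1-a)+2aw.$$
Assumption 2 holds for small $\kappa$. The separation of the boxes gives Assumption 3 and the Hölder condition on $\mathbb E(W\mid L,S)$, provided $c_2$ is small. Finally, $\mathbb E(b\mid L)=(1,A,A\nu_Z)$ is constant on blocks, and its values span $\mathbb R^3$. So Assumption 4 holds with a constant $\tau$ that does not depend on $I$.

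*Testing.* By (7), the treatment effect under hypothesis $i$ is
$$2\mathbb EW-2\mu_0=\nu_0+\nu_1-2\mu_0+i\rho\sigma t_0.$$

The position of $X$ within its box carries no information. Take $(A,Z)$ together with the core as the label, and take the cores as the groups. The joint probabilities of the box index and $(Y,\delta,\delta W)$ are bounded away from zero and have the form (8). Lemma B.2 gives
$$\mathrm{KL}\le C_In^{I+1}r^{Id+2\gamma}\le C_I.$$

By (9), the minimax root mean squared error is at least
$$c_Ir^\gamma\asymp n^{-(I+1)\gamma/(Id+2\gamma)}.$$
As $I\to\infty$, this exponent tends to $\gamma/d$. Choosing $I$ so that it is at most $\gamma/d+\eta$ completes the proof. ∎
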